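\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Nb}{\overline{\mathcal{N}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\SM}{\mathrm{SM}}
\newcommand{\rGS}{r_{\mathrm{GS}}}
\newcommand{\rU}{r_{\mathrm{U}}}
\newcommand{\Sw}{S_{\mathrm{wait}}}
\newcommand{\Sd}{S_{\mathrm{drop}}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\begin{document}

\title{Starvation in Setwise Gauss-Southwell Descent:\\ A Sharp Load Threshold in Wall-Clock Time}
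\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In setwise Gauss-Southwell coordinate descent (SGS-CD), an activated node of a network polls all its neighbors and updates with the most promising one. For smooth and strongly convex problems on graphs of maximum degree $N$, Costantini, Liakopoulos, Mertikopoulos and Spyropoulos proved a rate per iteration up to $N$ times that of uniform neighbor selection. They also simulated a setting where communicating nodes are blocked. We determine how far their guarantee extends to that setting. In our model nodes activate at Poisson rate $\nu\le1$, an update occupies a node and its neighbors for one time unit, and an activated node waits, without making reservations, until all of them are free. The worst case over problems, graphs and rules for ordering competing requests has a sharp threshold at $\nu N^2=1$. Fix $\delta>0$. If $\nu N^2\le1-\delta$, blocking costs a constant factor in the rate. If $\nu N^2\ge1+\delta$, it costs a factor $\exp((1+o(1))I(\nu N^2)/\nu)$ as $N\to\infty$, for an explicit function $I$. At constant $\nu$ this is $\exp((\frac12+o(1))\nu N^4)$. If $\nu N^2\ge2+\delta$, there are graphs on which every ordering rule loses $\exp(\Omega(\nu N^4))$. On the same graphs, and for $\nu\le1/5$, uniform selection loses only $O(1+\nu N)$. At $\nu=1/5$, a vertex-transitive network of 300 nodes stalls SGS-CD for $10^{32}$ time units with probability above $0.96$. If blocked activations are dropped instead, the worst-case loss is $\exp(\Theta(\nu N^2))$ for $N^{-2}\log N\ll\nu\le N^{-1}$.
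\end{abstract}

\section{Introduction}

Consider $n$ agents, placed at the nodes of a connected graph $\Gcal$, that wish to solve
\begin{equation}\label{eq:primal}
\underset{\theta\in\R^d}{\text{minimize}}\quad\sum_{i=1}^n f_i(\theta)
\end{equation}
while each $f_i$ stays at node $i$. The dual of this problem has one variable per edge, so coordinate descent on the dual is an algorithm in which pairs of neighbors update together.

Costantini, Liakopoulos, Mertikopoulos and Spyropoulos \cite{CLMS} studied how an activated node should choose its partner. In their algorithm SU-CD it draws a neighbor uniformly. In SGS-CD it polls every neighbor and picks the edge with the largest partial derivative. They proved linear rates per iteration for both, and the rate of SGS-CD can be larger by a factor as large as the maximum degree.

Polling has a price that iteration counts do not show. In Section 7.5 of the arXiv version of \cite{CLMS}, communication takes time $\tau$, transmitting nodes are blocked during that time, and a node running SGS-CD must wait until its whole neighborhood is available. The mean time between activations of a node is $\kappa$, and the \emph{load} $\nu=\tau/\kappa$ is $0.1$ or $0.2$. In those simulations SGS-CD keeps part of its advantage, but no theorem covers them. This leads to our question: \emph{up to what load does the rate of SGS-CD survive in wall-clock time, and how much is lost beyond it?}

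One might expect a loss polynomial in the degree, since an update interferes only with nodes within distance two. The true worst case is much larger. Two groups of nodes can keep each other's common surroundings occupied without interruption, so that the nodes between them never get to poll. Iterations then continue at a steady pace, but none of them crosses some cut of the graph.

Let $N$ bound the degrees and let $\nu\le1$. Call \emph{slowdown} the factor lost from the rate that \cite{CLMS} guarantees for instantaneous communication. Define
\begin{equation}\label{eq:I}
h(s)=\frac{s}{1-e^{-s}},\qquad I(\rho)=\int_0^\infty\big(\rho-h(s)\big)_+\,ds .
\end{equation}
We assume smooth and strongly convex $f_i$, equal activation rates, equal update durations, and no reservations (Section~\ref{sec:model}). Our contributions are the following.

\begin{itemize}
\item If $\nu N^2<1$, the slowdown of SGS-CD is $O((1-\nu N^2)^{-2})$ on every graph, however competing requests are ordered (Theorem~\ref{thm:upper}).

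\item This range cannot be enlarged. If $\nu N^2\ge1+\delta$, the worst-case slowdown over problems, graphs and ordering rules is $\exp((1+o(1))I(\nu N^2)/\nu)$ as $N\to\infty$ (Corollary~\ref{cor:main}).

\item A better ordering rule can at most double the threshold. If $\nu N^2\ge2+\delta$, there are graphs where the slowdown is $\exp(\Omega(\nu N^4))$ for every rule, including oldest-first and centralized ones (Theorem~\ref{thm:lower}). Above a larger constant this happens on vertex-transitive graphs (Theorem~\ref{thm:symmetric}).

\item SU-CD has slowdown $O(1+\nu N)$ for $\nu\le1/5$ on nearly regular graphs, which include the graphs of the two previous items (Theorem~\ref{thm:SU}).

\item If blocked activations are dropped, the worst-case slowdown of SGS-CD is $\exp(\Theta(\nu N^2))$ for $N^{-2}\log N\ll\nu\le N^{-1}$, and at least $\exp(\Omega(N))$ at higher loads (Theorem~\ref{thm:drop}).
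\end{itemize}

All lower bounds use the scalar averaging problem and start from an idle network.

\section{Related work}

SGS-CD was introduced in \cite{CLMS22} and developed in \cite{CLMS}, building on the analysis of the Gauss-Southwell rule in \cite{Nutini}. Greedy partner selection also appears in \cite{Ustebay,Verma}. These works bound numbers of iterations. In \cite{Ustebay} nodes learn their neighbors' values by overhearing broadcasts, and our lower bounds do not concern that implementation.

The closest wall-clock analysis is by Even, Hendrikx and Massouli\'e \cite{EHM}. They prove rates for dual coordinate descent in a loss network \cite{Kelly} where each update locks two nodes. Our bounds for SU-CD are in that spirit and serve as a baseline. We know of no earlier convergence rate, upper or lower, for a method that locks whole neighborhoods. To obtain one we compare gradients across a time window, as is usual for cyclic coordinate descent \cite{BT}.

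Starvation itself is an old phenomenon. Dijkstra \cite{Dijkstra} noted that two dining philosophers can starve the one between them. For random-access networks on a fixed complete partite conflict graph, Zocca, Borst and van Leeuwaarden \cite{ZBL} computed the time needed to pass from one part to another as activation rates grow. Lemma~\ref{lem:freeze} uses the first mechanism and Theorem~\ref{thm:drop} the second. The condition $\nu N^2<1$ corresponds to the known stability condition for maximal scheduling, that the load in each conflict neighborhood be below one \cite{CKLS}. Our setting has two further constraints. The conflict graph must be the square of a graph of degree at most $N$. Also, a starved node can still be chosen by its neighbors, so both endpoints of every edge of a cut must starve together.

The queue behind our exponent is the classical machine interference model with constant service times. The exact mean in Lemma~\ref{lem:short} is a form of the formula of Ashcroft and Tak\'acs \cite{Ashcroft,Takacs}, and the test function in Lemma~\ref{lem:long} imitates the martingales used for autoregressive sequences \cite{NK}. We prove the estimates we need.

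\section{Dual formulation and blocking model}\label{sec:model}

\subsection{Dual formulation}

We follow the notation of \cite{CLMS}. The graph $\Gcal$ is connected and $n\ge2$. Node $i$ has degree $N_i$, set of incident edges $\Scal_i$, and closed neighborhood $\Nb_i$ (the node and its neighbors). The extreme degrees are $N_{\min}$ and $N_{\max}$, and $N\ge2$ is an integer with $N\ge N_{\max}$. Let $A$ be the incidence matrix. The largest and the smallest positive eigenvalues of the Laplacian $AA^T$ obey the standard bounds
\begin{equation}\label{eq:eigs}
N_{\max}+1\le\gamma_{\max}\le2N_{\max},\qquad \gamma^+_{\min}\ge n^{-2}.
\end{equation}

\begin{assumption}[Local functions]
Each $f_i$ is $M_i$-smooth and $\mu_i$-strongly convex, with $0<\mu_{\min}\le\mu_i\le M_i\le M_{\max}$.
\end{assumption}

The dual of \eqref{eq:primal} is the minimization of $F(\lambda)=\sum_i f_i^*((A\lambda)_i)$, with one block $\lambda_\ell\in\R^d$ per edge. Node $i$ holds the estimate $\theta_i=\nabla f_i^*((A\lambda)_i)$, and $\nabla_\ell F=\pm(\theta_i-\theta_j)$ for $\ell=\{i,j\}$. The function $F$ is $L$-smooth with $L=\gamma_{\max}/\mu_{\min}$. An \emph{update} of edge $\ell$ replaces $\lambda_\ell$ by $\lambda_\ell-\nabla_\ell F/L$, which lowers $F$ by at least $\norm{\nabla_\ell F}^2/(2L)$. In SU-CD an activated node $i$ updates a uniformly random edge of $\Scal_i$. In SGS-CD it updates an edge of $\Scal_i$ that maximizes $\norm{\nabla_\ell F}$.

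Put $\norm{z}_\SM^2=\sum_i\max_{\ell\in\Scal_i}\norm{z_\ell}^2$ and $F_{\min}=\min F$. Let $\sigma_A$ and $\sigma_\SM$ be the largest constants such that, for all $\lambda$,
\begin{equation}\label{eq:PL}
\norm{\nabla F}^2\ge2\sigma_A(F-F_{\min}),\qquad \norm{\nabla F}_\SM^2\ge2\sigma_\SM(F-F_{\min}).
\end{equation}
These are the inequalities through which the two constants enter the rates of \cite{CLMS}. We have $\sigma_A\ge\gamma_{\min}^+/M_{\max}$ \cite{HBM,CLMS}, and $\sigma_A\le L$ by smoothness. Comparing the two norms gives $2\sigma_A/N_{\max}\le\sigma_\SM\le2\sigma_A$.

By Theorems 1 and 2 of \cite{CLMS}, one iteration at a uniformly random node contracts the expected suboptimality by $1-2\sigma_A/(LnN_{\max})$ for SU-CD and by $1-\sigma_\SM/(Ln)$ for SGS-CD. If each node activates at Poisson rate $\nu$ and updates take no time, the resulting exponential rates are
\begin{equation}\label{eq:ideal}
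\rU=\frac{2\nu\sigma_A}{LN_{\max}},\qquad \rGS=\frac{\nu\sigma_\SM}{L},\qquad\text{with}\quad \rU\le\rGS\le\min\{N_{\max}\rU,\,2\nu\}.
\end{equation}

\subsection{Blocking}

The blocking model is described only informally in \cite{CLMS}. We formalize it as follows, with the communication time as the time unit. Section~\ref{sec:drop} treats another natural reading.

\begin{assumption}[Waiting protocol]\label{ass:wait}
The nodes have independent Poisson clocks of rate $\nu\in(0,1]$. Each node is \emph{resting}, \emph{waiting} or \emph{active}, and all rest at time $0$.
\begin{enumerate}
\item When the clock of a resting node $i$ rings, the node issues a request and waits. Rings at other nodes are ignored. In SGS-CD the request needs the nodes of $\Nb_i$. In SU-CD every ring carries an independent uniform neighbor $j$, and the request needs $\{i,j\}$.
\item If the request starts at time $t$, it holds the nodes it needs during $[t,t+1)$. Node $i$ is active during this interval and then rests. Being held by another node's update changes neither the state nor the clock of a node.
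\item At every instant, after finished updates have released their nodes, waiting requests whose nodes are all free are started one by one until none is left. The order is set by an \emph{arbiter}, which is any rule, possibly randomized, that may depend on the whole history but not on future rings.
\end{enumerate}
\end{assumption}

Concurrent updates read and modify disjoint sets of nodes. We may therefore apply each update at its start time, which shifts all times by at most one unit. Let $\Fcal_t$ be the history up to and including time $t$, and let $\eps(t)=F(\lambda(t))-F_{\min}$. This error never increases. Two distinct nodes \emph{conflict} if they are within distance two, that is, if their SGS-CD requests need a common node.

\begin{definition}[\textit{\textbf{Slowdown}}]
Fix a graph, local functions, an initial point and an arbiter. Let $r=\rGS$ for SGS-CD and $r=\rU$ for SU-CD. The \emph{slowdown} is the infimum of all $S>0$ such that
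\[
\E\,\eps(t)\le2e^{-rt/S}\,\eps(0)\qquad\text{for all }t\ge0 .
\]
We write $\Sw(N,\nu)$ for the supremum of the slowdown of SGS-CD over all such data with $N_{\max}\le N$.
\end{definition}

The function $h$ in \eqref{eq:I} increases from $1$ to $\infty$ and satisfies $h(s)-s=s/(e^s-1)\in(0,1)$. Hence $I(\rho)=0$ for $\rho\le1$, and
\begin{equation}\label{eq:Ibounds}
\tfrac12(\rho-1)^2\le I(\rho)\le\tfrac12\rho^2\qquad(\rho\ge1).
\end{equation}

\section{Convergence under blocking}

With blocking, the next node to update is neither uniform nor independent of the gradient, so the one-step argument of \cite{CLMS} is not available. We work with windows $(t,t+W]$ instead.

Let $K_j$ be the number of updates that start in the window and whose edge contains $j$. Each of them holds $j$ for one time unit and is started by a node of $\Nb_j$. Therefore
\begin{equation}\label{eq:K}
K_j\le\lceil W\rceil\qquad\text{and}\qquad K_j\le\sum_{v\in\Nb_j}\big(1+\#\{\text{rings of $v$ in the window}\}\big).
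\end{equation}
Given $\Fcal_t$, the last sum has mean at most $(N_{\max}+1)(1+\nu W)$. For a parameter $b\ge1$, call $j$ \emph{calm} if $K_j\le b(N_{\max}+1)$.

\begin{lemma}\label{lem:window}
Let $W>0$, $b\ge1$ and $\pi\in(0,1]$. Suppose that for every $t$ and every ordered pair $(i,j)$ of neighbors, conditionally on $\Fcal_t$:
\begin{itemize}
\item (SGS-CD) with probability at least $\pi$, both nodes are calm and $i$ starts an update in $(t,t+W]$;
\item (SU-CD) with probability at least $\pi/N_{\max}$, both nodes are calm and $i$ starts an update of $\{i,j\}$ in $(t,t+W]$.
\end{itemize}
Then the slowdown of the algorithm in question is at most $15b\nu W/\pi$.
\end{lemma}

\begin{proof}
For an update $u$ in the window, let $g_u$ be the norm of the partial gradient it uses. Let $\Sigma=\sum_ug_u^2$, and let $\Sigma_j$ be the same sum over the updates whose edge contains $j$. Then $\sum_j\Sigma_j=2\Sigma$ and $\Sigma\le2L(\eps(t)-\eps(t+W))$.

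Since $\nabla f_j^*$ is $1/\mu_{\min}$-Lipschitz, an update containing $j$ moves $\theta_j$ by at most $g_u/\gamma_{\max}\le g_u/(N_{\max}+1)$. Let $\delta_j$ be the largest distance of $\theta_j$ from $\theta_j(t)$ during the window. For calm $j$, Cauchy--Schwarz gives
\[
\delta_j^2\le\frac{K_j\Sigma_j}{(N_{\max}+1)^2}\le\frac{b\,\Sigma_j}{N_{\max}+1}.
\]

For SGS-CD, consider for each $i$ one pair $(i,j)$ that maximizes $\norm{\theta_i(t)-\theta_j(t)}$. For SU-CD, consider all ordered pairs of neighbors. Let $\mathcal P$ consist of those pairs for which the event in the hypothesis occurs. Each $(i,j)\in\mathcal P$ has an update $u$, started by $i$, such that $g_u$ is at least the value of $\norm{\theta_i-\theta_j}$ just before $u$. Hence $\norm{\theta_i(t)-\theta_j(t)}\le g_u+\delta_i+\delta_j$. Distinct pairs have distinct updates, and a node lies in at most $2N_{\max}$ pairs. Thus
\[
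\sum_{(i,j)\in\mathcal P}\norm{\theta_i(t)-\theta_j(t)}^2\le3\Sigma+6N_{\max}\sum_{j\text{ calm}}\delta_j^2\le15b\,\Sigma\le30bL\big(\eps(t)-\eps(t+W)\big).
\]
The conditional mean of the left side is at least $\pi\norm{\nabla F}_\SM^2$ for SGS-CD and $2\pi\norm{\nabla F}^2/N_{\max}$ for SU-CD. In both cases \eqref{eq:PL} and \eqref{eq:ideal} give
\[
\E[\eps(t+W)\mid\Fcal_t]\le(1-\alpha)\eps(t),\qquad\alpha=\frac{\pi r}{15b\nu}\le\frac2{15}.
\]
It follows that $\E\,\eps(t)\le e^{-\alpha\lfloor t/W\rfloor}\eps(0)\le2e^{-\alpha t/W}\eps(0)$.
\end{proof}

\subsection{Setwise Uniform CD (SU-CD)}

\begin{theorem}[\textit{\textbf{Wall-clock rate of SU-CD}}]\label{thm:SU}
If $N_{\min}\ge\frac23N_{\max}$ and $\nu\le1/5$, then for every arbiter the slowdown of SU-CD is $O(1+\nu N_{\max})$.
\end{theorem}

\begin{proof}
Take $N=N_{\max}$. Suppose that at some stopping time node $i$ is waiting for $\{i,j\}$, and let $\omega$ be its remaining wait. Throughout the wait some update holds $i$ or $j$. At most $2N$ requests involving these nodes are initially waiting or in progress. Further ones come from rings of $j$, or from rings of third nodes that carry $i$ or $j$. These rings form a Poisson process of rate at most $\nu(1+2N/N_{\min})\le4/5$. Optional stopping gives $\E[\omega\wedge T]\le2N+\frac45\E[\omega\wedge T]$ for all $T$. Hence $\E\,\omega\le10N$, whatever the history.

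Now fix $t$ and $(i,j)$. Condition on $\Fcal_t$ and on the event that the first request issued by $i$ after $t$ carries $j$. This event has probability $1/N_i$. It is independent of the history preceding that request and of all ring times. The request therefore starts after a mean delay of at most $D=10N+1+1/\nu+10N$. With $W=4D$, it starts in the window with probability at least $3/4$.

Take $b=400$. If $\nu N>1$, then $W\le88N$ and every node is calm by the first bound in \eqref{eq:K}. Otherwise $\nu W\le88$, and each node is calm with probability at least $3/4$ by the second bound and Markov's inequality. Lemma~\ref{lem:window} applies with $\pi=1/4$, and $\nu W=O(1+\nu N)$.
\end{proof}

\subsection{Setwise Gauss-Southwell CD (SGS-CD)}

A node running SGS-CD competes with up to $N^2$ others. We compare its wait with a hitting time of the Markov chain
\begin{equation}\label{eq:chain}
Q_{k+1}=1+\Bin(Q_k,q),\qquad q=e^{-\nu}.
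\end{equation}
This chain counts the resting nodes in a group that is served at unit speed. In each step one node finishes, and each resting node stays at rest with probability $q$. We write $P$ for the transition operator, $\Prob_x$ for the law started at $x$, and $H_m=\min\{k:Q_k\ge m\}$. The chain is stochastically monotone and rises by at most one per step.

\begin{lemma}\label{lem:short}
Let $m\ge1$, $\rho=\nu m$ and $w=m^2\exp(\rho+I(\rho)/\nu)$.
\begin{enumerate}
\item[(i)] If $\rho<1$, then $\E_0H_m\le m/(1-\rho)$.
\item[(ii)] In all cases $\E_0H_m\le w$.
\item[(iii)] With $k_0=\lceil\nu^{-1}\log(16w/\nu)\rceil$, we have $\Prob_0(H_m\le k_0)\ge1/(8w)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Below $m$ the drift is $1-(1-q)x\ge1-\rho$, and optional stopping gives the claim.

(ii) The functions $b_j(x)=\binom xj$ satisfy $Pb_j=q^jb_j+q^{j-1}b_{j-1}$. Put $c_j=\prod_{l=1}^{j-1}(e^{\nu l}-1)$ and $V=\sum_{j=1}^mc_jb_j$. Since $c_{j+1}q^j=c_j(1-q^j)$, the sum $PV-V$ telescopes to $1$ on $\{0,\dots,m-1\}$. Optional stopping gives
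\[
\E_0H_m=V(m)=\sum_{j=1}^m\frac mj\prod_{l=1}^{j-1}\psi(\nu l),\qquad\psi(x)=(\rho-x)\frac{e^x-1}{x}=\frac{\rho-x}{h(x)-x}.
\]
Because $(e^x-1)/x=\int_0^1e^{xz}dz$, we have $\psi(x)\le e^\nu\psi(y)$ whenever $0<y\le x<\rho$ and $x-y\le\nu$. Each product is therefore at most $\exp(\rho+\nu^{-1}\int_0^\rho\log_+\psi)$. The integral is zero if $\rho\le1$. Otherwise, the identity $h(s)/(h(s)-s)=e^s$ gives
\[
\int_0^\rho\log_+\psi(x)\,dx=\iint_{x>0,\ h(x)<u<\rho}\frac{du\,dx}{u-x}=\int_1^\rho\log\frac{u}{u-h^{-1}(u)}\,du=\int_1^\rho h^{-1}(u)\,du=I(\rho).
\]

(iii) Under $\Prob_0$, $Q_k$ has the law of $\sum_{j<k}\xi_j$, where the $\xi_j$, $j\ge0$, are independent Bernoulli variables of mean $q^j$. Let $Q_\infty=\sum_{j\ge0}\xi_j$. By (ii), Markov's inequality and a union bound,
\[
\tfrac12\le\Prob_0(H_m\le2w)\le2w\,\Prob(Q_\infty\ge m).
\]
Also $\sum_{j\ge k_0}q^j\le2e^{-\nu k_0}/\nu\le1/(8w)$. Hence $\Prob_0(Q_{k_0}\ge m)\ge1/(4w)-1/(8w)$.
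\end{proof}

\begin{lemma}\label{lem:wait}
Suppose node $i$ is waiting at a stopping time $t_0$ in SGS-CD. For every arbiter, and conditionally on $\Fcal_{t_0}$, its remaining wait is stochastically at most $H_{N^2}$ under $\Prob_0$.
\end{lemma}

\begin{proof}
Let $B$ be the set of nodes in conflict with $i$, so that $|B|\le N+N(N-1)=N^2$. If the request of $i$ has not started by time $t_k$, some node of $B$ is active at $t_k$. Let $t_{k+1}\in(t_k,t_k+1]$ be the finishing time of one such node; it is known at time $t_k$. Let $K$ be the first $k$ such that the request has started by $t_k$. The remaining wait is at most $K$.

Let $R_k$ count the resting nodes of $B$ at $t_k$. On $\{k<K\}$ we have $R_k<N^2$. Moreover, $R_{k+1}$ counts the node that finishes at $t_{k+1}$, and every node resting at $t_k$ whose clock is silent in $(t_k,t_{k+1}]$. Given $\Fcal_{t_k}$, it thus dominates $1+\Bin(R_k,q)$. The function $u_l(x)=\Prob_x(H_{N^2}>l)$ is nonincreasing in $x$, and $u_{l+1}=Pu_l$ below $N^2$. Induction on $l$ gives $\Prob(K>k+l\mid\Fcal_{t_k})\le u_l(R_k)$ on $\{k<K\}$. Take $k=0$ and use $u_l(R_0)\le u_l(0)$.
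\end{proof}

\begin{theorem}[\textit{\textbf{Wall-clock rate of SGS-CD}}]\label{thm:upper}
There is an absolute constant $C$ such that, for $\nu\le1$ and $\rho=\nu N^2$:
\begin{enumerate}
\item[(a)] if $\rho<1$, then $\Sw(N,\nu)\le C(1-\rho)^{-2}$;
\item[(b)] in all cases $\Sw(N,\nu)\le CN^{12}\exp(\rho+I(\rho)/\nu)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Before its next start, a node needs at most to finish an update, hear its clock, and wait. By Lemmas~\ref{lem:short}(i) and~\ref{lem:wait}, this takes mean time at most $D=1+1/\nu+N^2/(1-\rho)$, whatever the history. Note that $\nu D\le2/(1-\rho)$. Take $W=4D$ and $b=4(1+\nu W)$. By Markov's inequality and \eqref{eq:K}, each of the events that $i$ does not start, that $i$ is not calm, and that $j$ is not calm has probability at most $1/4$. Apply Lemma~\ref{lem:window} with $\pi=1/4$.

(b) By (a) we may assume $\nu\ge1/(2N^2)$. Repeating the previous argument would square the mean wait and double the exponent, so we use a short window instead. Let $w$ and $k_0$ be as in Lemma~\ref{lem:short} with $m=N^2$. By \eqref{eq:Ibounds},
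\[
k_0\le1+2N^2\log(32N^6)+N^2+N^4/2 .
\]
Take $W=1+1/\nu+k_0=O(N^4)$ and $b=W$. Every node is calm by \eqref{eq:K}. A node that is not waiting at time $t$ issues a request by time $t+1+1/\nu$ with probability at least $1/2$. By Lemmas~\ref{lem:short}(iii) and~\ref{lem:wait}, a waiting request starts within time $k_0$ with probability at least $1/(8w)$. Lemma~\ref{lem:window} with $\pi=1/(16w)$ bounds the slowdown by $240W^2w$.
\end{proof}

\section{Lower bounds for SGS-CD}\label{sec:lower}

Our examples are \emph{averaging problems}: $d=1$, $f_i(\theta)=\frac12(\theta-y_i)^2$ with $y$ not constant, and $\lambda(0)=0$. Then $\theta=y+A\lambda$ and $\eps=\frac12\sum_i(\theta_i-\bar y)^2$, where $\bar y$ is the mean of $y$. Let $\bar y_U$ be the mean over a node set $U$. As long as no edge between $U$ and $U^c$ has been updated, the sum of $\theta$ over each side is unchanged, and so
\begin{equation}\label{eq:cut}
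\eps(t)\ge\tfrac12|U|(\bar y_U-\bar y)^2+\tfrac12|U^c|(\bar y_{U^c}-\bar y)^2 .
\end{equation}
If $y$ is the indicator of $U$, the right side equals $\eps(0)$.

By \eqref{eq:eigs} and \eqref{eq:ideal}, averaging problems have $\rGS\ge\rU\ge\nu/(nN)^2$. Consequently,
\begin{equation}\label{eq:convert}
\E\,\eps(T)\ge c\,\eps(0)\quad\text{implies that the slowdown is at least}\quad\frac{\nu T}{(nN)^2\log(2/c)}.
\end{equation}

\subsection{Long busy periods}

For $a>0$ put $I_a(\rho)=\int_a^\infty(\rho-h(s))_+\,ds$. The next lemma shows that a group that has just received its first request may stay backlogged for a very long time.

\begin{lemma}\label{lem:long}
For $m\ge2$, $a>0$ and $T\ge1$,
\[
\Prob_{m-1}(H_m\le T)\le e^{-a}+T\exp\big(-I_a(\nu(m-1))/\nu\big).
\]
\end{lemma}

\begin{proof}
Let $\rho=\nu(m-1)$. We may assume $h(a)<\rho$, since otherwise the bound exceeds $1$. Put $s_0=h^{-1}(\rho)>a$ and
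\[
s_z=\log\big(1+(e^{s_0}-1)e^{-\nu z}\big),\qquad z\ge0.
\]
This function decreases to $0$, and $ds_z/dz=-\nu(1-e^{-s_z})$. Let $J\ge1$ be the first integer with $s_J\le a$. The functions
\[
\phi_j(x)=\exp(s_0+\dots+s_{j-1}+s_jx)
\]
satisfy $P\phi_j=\phi_{j+1}$, because $1+q(e^{s_j}-1)=e^{s_{j+1}}$. Hence $\Phi=\sum_{j<J}\phi_j$ satisfies $P\Phi-\Phi=\phi_J-\phi_0\le\phi_J(m-1)$ below $m$. Optional stopping gives
\[
\Phi(m)\,\Prob_{m-1}(H_m\le T)\le\Phi(m-1)+T\phi_J(m-1).
\]
Since $s_j>a$ for $j<J$, we have $\Phi(m-1)\le e^{-a}\Phi(m)$. For the second term, use $\Phi(m)\ge\phi_0(m)$ and $\sum_{j=1}^{J-1}s_j\le\int_0^Js_z\,dz=\nu^{-1}\int_{s_J}^{s_0}h(s)\,ds$. These give
\[
\log\frac{\phi_J(m-1)}{\Phi(m)}\le\sum_{j=1}^{J-1}s_j-(m-1)(s_0-s_J)\le-\frac1\nu\int_{s_J}^{s_0}(\rho-h(s))\,ds\le-\frac{I_a(\rho)}\nu.\qedhere
\]
\end{proof}

To apply the lemma for every arbiter at once, we generate the clocks of a set $X$ of $m$ nodes in a particular way. Take independent rate-$\nu$ clocks labelled $1,\dots,m$. At each time list the nodes of $X$ with the resting ones first, and give a ring of clock $l$ to the $l$-th node of the list. The list is determined before the ring, so the nodes still receive independent Poisson clocks of rate $\nu$.

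Let $t_X$ be the first ring in $X$. Define a \emph{shadow count} $\widetilde R$ that starts at $m$, falls by one whenever a clock with label $l\le\widetilde R$ rings, and rises by one at the times $t_X+1,t_X+2,\dots$. Let $H_X$ be the first $k\ge1$ with $\widetilde R(t_X+k)=m$. We use two properties.

\begin{enumerate}
\item[(P1)] Up to step $H_X$, the sequence $\widetilde R(t_X+k)$ is the chain \eqref{eq:chain} started at $m-1$. So $H_X$ obeys Lemma~\ref{lem:long}. It depends only on the labelled clocks of $X$ and is independent of $t_X$. When disjoint sets are treated in this way, their variables $H_X$ are independent of each other and of all first ring times of these sets and of the remaining nodes.
\item[(P2)] Let $1\le k<H_X$. Suppose that up to time $t_X+k$ nodes of $X$ have finished updates only at times $t_X+1,t_X+2,\dots$, one at most at each. Then some node of $X$ is not resting at time $t_X+k$.
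\end{enumerate}
To check (P2), note that the true number $R$ of resting nodes stays at most $\widetilde R$. It rises only when $\widetilde R$ does, and a ring that lowers $\widetilde R$ but not $R$ has $R<l\le\widetilde R$.

\begin{lemma}\label{lem:freeze}
Partition the nodes into sets $Y_1,\dots,Y_g,Z$, and let $X_c\subseteq Y_c$ with $|X_c|\ge2$. Assume that
\begin{enumerate}
\item[(i)] any two nodes of the same $Y_c$ conflict;
\item[(ii)] nodes of $X_c$ conflict only with nodes of $Y_c\cup Z$;
\item[(iii)] each node of $Z$ conflicts with all nodes of at least two of the sets $Y_c$.
\end{enumerate}
Write $t_c=t_{X_c}$ and $H_c=H_{X_c}$. Consider the event that for every $c$ the first update by a node of $Y_c$ starts at $t_c$, and that no node of $Z$ starts by time $\max_ct_c$. On this event, almost surely and for every arbiter, no node of $Z$ starts before $\min_c(t_c+H_c)$.
\end{lemma}

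\begin{proof}
Let $\zeta$ be the first start in $Z$. We claim that a node of $Y_c$ starts at $t_c+k$ whenever $0\le k<H_c$ and $t_c+k<\zeta$. This holds for $k=0$. Suppose it holds for all smaller values of $k$. By (i), those are the only updates of $Y_c$ so far, and the last one ends at $t_c+k$. By (P2), a node of $X_c$ is then waiting. After arbitration, this node or one in conflict with it is active. By (ii) that active node lies in $Y_c$, so it has just started.

Now suppose $\zeta<\min_c(t_c+H_c)$. Almost surely the $t_c$ are distinct modulo $1$, so $\zeta-t_c$ is an integer for at most one $c$. For every other $c$, an update of $Y_c$ that began before $\zeta$ is still in progress at $\zeta$. By (iii), no node of $Z$ can start at $\zeta$, a contradiction.
\end{proof}

\subsection{The threshold and the exponent}

We need a graph of diameter two with almost as many nodes as its degree allows. We use an affine version of the polarity graphs of \cite{Brown,ERS}.

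For a prime $p$, the graph $\Dcal_p$ has node set $\mathbb F_p^2$. Distinct nodes $(x,z)$ and $(x',z')$ are adjacent if $z+z'=xx'$. In addition, arrange each \emph{fiber} $\{x\}\times\mathbb F_p$ in rows of length $\lceil\sqrt p\rceil$, with only the last row incomplete, and join the nodes of a fiber that share a row or a column. This graph has three properties.
\begin{itemize}
\item All degrees lie between $p-1$ and $p+2\sqrt p$.
\item Every fiber is a dominating set, since $(x,z)$ is equal or adjacent to $(x',xx'-z)$.
\item The diameter is at most two. Within a fiber, use a row and a column. If $x\ne x'$, then $(x,z)$ and $(x',z')$ are both equal or adjacent to $(v,xv-z)$, where $v=(z-z')/(x-x')$.
\end{itemize}

\begin{theorem}[\textit{\textbf{Starvation above the threshold}}]\label{thm:lower}
For all $\delta,\eta\in(0,1)$ there are $c>0$ and $N_0$ with the following property. For $N\ge N_0$ there are averaging problems on graphs $\Gcal_1$ and $\Gcal_2$, each with at most $4N^2$ nodes and all degrees in $[\frac23N,N]$, such that for $\nu\le1$:
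\begin{enumerate}
\item[(a)] If $\nu N^2\ge1+\delta$, then on $\Gcal_1$, for an arbiter that follows a suitable fixed ranking of the nodes,
\[
\Prob\big(\eps(T)=\eps(0)\big)\ge c\qquad\text{for }T=\exp\big((1-\eta)I(\nu N^2)/\nu\big).
\]
\item[(b)] If $\nu N^2\ge2(1+\delta)$, then on $\Gcal_2$, for every arbiter,
\[
\Prob\big(\eps(T)=\eps(0)\big)\ge c\qquad\text{for }T=\exp\big((1-\eta)I(\nu N^2/2)/\nu\big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\rho=\nu N^2$ in (a) and $\rho=\nu N^2/2$ in (b). We will use sets $X$ whose size $m$ satisfies $\rho':=\nu(m-1)\le\rho$ and $\rho'/\rho\to1$ as $N\to\infty$. We first estimate $H_X$.

By \eqref{eq:Ibounds}, $I(\rho)\ge c_\delta\rho^2$ with $c_\delta=\delta^2/(2(1+\delta)^2)$. The integrand defining $I(\rho)$ is at most $\rho$ and vanishes for $s\ge\rho$, so
\[
I(\rho)-I_a(\rho')\le a\rho+(\rho-\rho')\rho\le(a+1-\rho'/\rho)\,I(\rho)/c_\delta .
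\]
With $a=\eta c_\delta/4$ we get $I_a(\rho')\ge(1-\eta/2)I(\rho)$ for large $N$. Since $I(\rho)/\nu\ge c_\delta N^2/2$, Lemma~\ref{lem:long} gives, uniformly in $\nu$,
\begin{equation}\label{eq:survive}
\Prob(H_X>T)\ge1-e^{-a}-o(1).
\end{equation}

(a) Let $\Gcal_1=\Dcal_p$, where $p$ is the largest prime with $p+2\sqrt p\le N$. By the prime number theorem $p=(1-o(1))N$. Fix a node $v$, let $y$ be its indicator, and let $X$ be the complement of $\Nb_v$. Then $m=(1-o(1))N^2$. The arbiter ranks the nodes of $\Nb_v$ last.

With probability $1-o(1)$ the first ring in the network is in $X$. Independently, $H_X>T$ with the probability in \eqref{eq:survive}. Suppose both events occur. All nodes conflict, so one update runs at a time. By (P2) and induction, a node of $X$ is waiting at each time $t_X+k$ with $1\le k<H_X$, and the arbiter starts such a node. Thus no node of $\Nb_v$ starts by time $T$. No edge at $v$ is updated, and \eqref{eq:cut} gives $\eps(T)=\eps(0)$.

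(b) Let $r=\lfloor(N-1)/2\rfloor$, and let $p$ be the largest prime with $p^2\le r(N-1)$. Then $p=(1-o(1))N/\sqrt2$. For large $N$ we have $r\le p$ and $p+2\sqrt p+1\le N$. Split $\Dcal_p$ into $r$ parts of size at most $N-1$, each containing a whole fiber. To do so, give one fiber to each part and distribute the remaining nodes. For each part add a \emph{relay} node adjacent to all its members. Call the result a \emph{wing}, and call its copy of $\Dcal_p$ the \emph{core}.

The graph $\Gcal_2$ consists of four wings $Y_1,\dots,Y_4$ with cores $X_1,\dots,X_4$, and two adjacent \emph{hubs}. The first hub is joined to all relays of $Y_1$ and $Y_2$, and the second to all relays of $Y_3$ and $Y_4$. All degrees lie between $p$ and $N$, and there are at most $4N^2$ nodes. Let $y$ be the indicator of one side of the bridge between the hubs.

We check the conditions of Lemma~\ref{lem:freeze}, with $Z$ the two hubs. Within a wing, two core nodes conflict because $\Dcal_p$ has diameter at most two. A relay conflicts with every core node because its fiber is dominating. Two relays conflict through their hub. This proves (i). Every core node is at distance exactly two from its hub, and the hub separates the wing from the rest of the graph. This proves (ii) and (iii).

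There are $O(N)$ relays and hubs, and each core has $m=p^2$ nodes. So with probability $1-O(1/N)$, all four cores ring before any relay or hub does. The event of Lemma~\ref{lem:freeze} then holds. By (P1) and \eqref{eq:survive}, it holds together with $\min_cH_c>T$ with probability at least $(1-e^{-a})^4-o(1)$. In that case no hub starts by time $T$. Only a hub can update the bridge, so \eqref{eq:cut} gives $\eps(T)=\eps(0)$.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together locate the threshold and give the exponent above it.

\begin{corollary}[\textit{\textbf{Worst-case slowdown}}]\label{cor:main}
Fix $\delta\in(0,1)$. If $\nu N^2\le1-\delta$, then $\Sw(N,\nu)=O(\delta^{-2})$. As $N\to\infty$, uniformly over $(1+\delta)N^{-2}\le\nu\le1$,
\[
\log\Sw(N,\nu)=(1+o(1))\,\frac{I(\nu N^2)}{\nu}.
\]
In particular, $\log\Sw(N,\nu)=(\frac12+o(1))\nu N^4$ whenever $\nu N^2\to\infty$.
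\end{corollary}

\begin{proof}
The first claim is Theorem~\ref{thm:upper}(a). For $\rho=\nu N^2\ge1+\delta$ we have $I(\rho)/\nu\ge c_\delta\rho N^2$, against which $\rho$ and $\log N$ are negligible. The upper bound now follows from Theorem~\ref{thm:upper}(b). The lower bound follows from Theorem~\ref{thm:lower}(a) and \eqref{eq:convert}, because $\eta$ is arbitrary. The last claim follows from \eqref{eq:Ibounds}.
\end{proof}

Both $\Gcal_1$ and $\Gcal_2$ satisfy the degree condition of Theorem~\ref{thm:SU}. For $N^{-2}\le\nu\le1/5$, SU-CD therefore halves the expected error of the same problems in time polynomial in $N$.

\subsection{Starvation on symmetric networks}

The previous examples single out the nodes that starve. Starvation also occurs when all nodes are alike, and then the first activation decides who suffers.

Let $\Dcal$ be any graph of diameter at most two with $m\ge2$ nodes. The strong product $C_6\boxtimes\Dcal$ has nodes $(c,x)$ with $c\in\Z_6$ and $x\in\Dcal$. Distinct nodes $(c,x)$ and $(c',x')$ are adjacent if $c-c'\in\{0,\pm1\}$ and $x,x'$ are equal or adjacent. The product is vertex-transitive whenever $\Dcal$ is.

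\begin{theorem}[\textit{\textbf{Symmetric networks}}]\label{thm:symmetric}
Consider the averaging problem on $C_6\boxtimes\Dcal$ with $y_{(c,x)}=(-1)^c$. For every arbiter, every $a>0$ and every $T\ge1$, SGS-CD satisfies
\[
\Prob\big(\eps(T)<\eps(0)/9\big)\le e^{-\nu m}+2e^{-a}+2T\exp\big(-I_a(\nu(m-1))/\nu\big).
\]
\end{theorem}

\begin{proof}
Let $X_c=\{c\}\times\Dcal$ be the six layers. Distance in a strong product is the maximum of the distances in the factors. So two nodes conflict unless they lie in opposite layers.

Let $c$ be the layer of the first ring. The first update blocks every layer except $X_{c+3}$ for one time unit. With probability $1-e^{-\nu m}$ a node of $X_{c+3}$ rings during that time, and the first to do so starts at once. Lemma~\ref{lem:freeze} then applies, with the two sets $Y$ equal to $X_c$ and $X_{c+3}$, and with $Z$ the other four layers. By (P1) and Lemma~\ref{lem:long}, no node of $Z$ starts by time $T$, except with the probability in the statement.

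In that case every updated edge lies inside $U=X_{c-1}\cup X_c\cup X_{c+1}$ or inside $U^c$. We have $\bar y=0$ and $|\bar y_U|=|\bar y_{U^c}|=1/3$. Hence \eqref{eq:cut} gives $\eps(T)\ge n/18=\eps(0)/9$.
\end{proof}

For instance, let $\Dcal$ be the $k\times k$ rook's graph, so that $n=6k^2$ and all degrees equal $N=6k-4$. With $\rho'=\nu(k^2-1)>1$ and $a=(\rho'-1)/2$ we have $I_a(\rho')\ge(\rho'-1)^2/8$. Once $\nu N^2$ exceeds an absolute constant, this vertex-transitive network therefore stalls for time $\exp(\Omega(\nu N^4))$ with probability $1-\exp(-\Omega(\nu N^2))$.

\section{Additional considerations}

\subsection{Dropping blocked activations}\label{sec:drop}

In the \emph{dropping protocol}, a request that cannot start immediately is discarded and its node rests again. Let $\Sd(N,\nu)$ be the worst-case slowdown of SGS-CD under this protocol. No backlog can form, and the loss is smaller, but it is still exponential.

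\begin{theorem}[\textit{\textbf{Slowdown with dropping}}]\label{thm:drop}
There are absolute constants $c,C>0$ such that for $N\ge2$ and $\nu\le1$,
\[
cN^{-8}\exp\big(c\min\{\nu N^2,N\}\big)\le\Sd(N,\nu)\le C\exp(2\nu N^2).
\]
The lower bound is attained by an averaging problem on a Cayley graph. In contrast, SU-CD with dropping has slowdown at most $C$ if $N_{\min}\ge\frac23N_{\max}$ and $\nu\le1/5$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:window} and \eqref{eq:K} hold unchanged for this protocol. Take $W=2$ and $b=1$, so that all nodes are calm. In SGS-CD, node $i$ starts an update if the only ring in $(t,t+2]$ within distance two of $i$ is a ring of $i$ in $(t+1,t+2]$. So we may take $\pi=\nu e^{-2\nu(N^2+1)}$. In SU-CD the rings that involve $i$ or $j$ have total rate at most $5\nu\le1$, and the same argument gives $\pi=\nu e^{-2}$. This proves both upper bounds.

For the lower bound let $k=\lfloor(N+1)/3\rfloor\ge N/4$. Take the Cayley graph of $\Z_2^2\times\Z_k^2$ with generators
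\[
(0,0;z,z)\ \ (z\ne0),\qquad(1,0;z,0),\qquad(0,1;0,z)\qquad(z\in\Z_k).
\]
It is connected and has degree $3k-1\le N$. The $\Z_2^2$ coordinate splits it into four classes of $k^2$ nodes. Adding pairs of generators shows two things. Any two nodes in different classes conflict. Within a class, a node is within distance two of fewer than $3k$ nodes, itself included, namely those at differences $(z,z)$, $(z,0)$ and $(0,z)$. Let $y=1$ on two classes and $y=-1$ on the other two.

Let $\zeta$ be the first time after the first ring at which no update is in progress. Before $\zeta$, all updates are started by the class of the first ring. They never touch the class that differs from it by $(1,1)$. Hence \eqref{eq:cut} gives $\eps(t)\ge\eps(0)/4$ for $t<\zeta$.

Put $x=\min\{\nu k^2,k/9\}$ and $s=x/(\nu k^2)\le1$. Some node $v$ rang and started at time $u=\zeta-1$, and no update starts in $(u,u+1]$. Every update in progress during $(u+1-s,u+1)$ was started in $(u-s,u]$ by the class of $v$. Let $Y$ be the number of rings of this class in $(u-s,u)$. At least $k^2-3k(1+Y)$ nodes of the class are at distance more than two from $v$ and from the nodes of those $Y$ rings. Any of them would start if it rang in $(u+1-s,u+1)$, so all are silent during that interval.

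This silence is a property of the ring $(u,v)$ and of the clocks alone. We bound $\Prob(\zeta\le T)$ by the expected number of rings in $[0,T]$ with this property. Rings have total rate $4\nu k^2$, the two intervals are disjoint, and $Y$ is Poisson with mean at most $x$. Since $3k\nu s\le1/3$, the Mecke formula for Poisson processes gives
\[
\Prob(\zeta\le T)\le4\nu k^2T\exp\big(-x+\tfrac13+x(e^{1/3}-1)\big)\le6\nu k^2Te^{-x/2}.
\]
For $T=e^{x/2}/(12\nu k^2)$ we obtain $\E\,\eps(T)\ge\eps(0)/8$, and \eqref{eq:convert} completes the proof.
\end{proof}

\subsection{Other selection rules and stepsizes}

The bounds on $\eps(T)$ in our examples rest only on \eqref{eq:cut} and on which nodes get to start. As lower bounds on the error, they hold for any method in which node $i$ holds $\Nb_i$ for one time unit and changes only dual variables in $\Scal_i$. This includes the Gauss-Southwell-Lipschitz variant SGSL-CD of \cite{CLMS}, arbitrary stepsizes, and even exact minimization over all of $\Scal_i$. A better use of the polled values cannot remove the obstruction.

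\section{Numerical example}

The effect does not require large networks or unusual loads. We evaluate Theorem~\ref{thm:symmetric} with $\Dcal$ the Hoffman--Singleton graph \cite{HS}, which is vertex-transitive and $7$-regular, and has $50$ nodes and diameter two. Then $C_6\boxtimes\Dcal$ is vertex-transitive and $23$-regular, with $300$ nodes.

Take $\nu=0.2$, which corresponds to the parameters $\tau=1$, $\kappa=5$ of \cite{CLMS}, and take $a=4$. For $s\ge4$ we have $h(s)\le s+0.1$. Thus $I_4(9.8)/\nu\ge5.7^2/0.4>81$, and for every arbiter
\[
\Prob\big(\eps(10^{32})<\eps(0)/9\big)\le e^{-10}+2e^{-4}+2\cdot10^{32}e^{-81}<0.04 .
\]
With probability above $0.96$, SGS-CD has not gained one decimal digit after $10^{32}$ communication times.

This does not contradict the blocking experiments of \cite{CLMS}, which use degree $16$ on $32$ nodes. Any two nodes of such a graph conflict, so the two concurrent groups required by Lemma~\ref{lem:freeze} cannot form.

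\section{Discussion and Conclusion}

Under the waiting protocol, the rate proved for SGS-CD in \cite{CLMS} carries over to wall-clock time, up to a constant, as long as $\nu N^2$ stays bounded away from one from below. Just above one the worst-case slowdown is exponential in $N^2$, and at constant load it is exponential in $N^4$. On nearly regular graphs SU-CD keeps its ideal rate, up to a constant, until loads of order $1/N$. Since $\rGS\le N\rU$ at equal load, slowing the clocks enough to make SGS-CD safe on all such graphs uses up the whole advantage of its guarantee.

Our results assume equal clock rates, equal update durations, and requests that acquire all their nodes at once without reserving any. They do not cover protocols that keep nodes idle for a waiting neighbor, as starvation-free locking does \cite{CM}, or that read neighbors' values without blocking them. They show that some device of this kind is needed for a general polynomial guarantee at the loads simulated in \cite{CLMS}.

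Two questions remain open. If the best arbiter is chosen for each graph, the critical value of $\nu N^2$ lies between $1$ and $2$, and we do not know where. For the dropping protocol, our two bounds no longer match when $\nu\gg1/N$.

\end{document}
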